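\documentclass{article}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Asm}[Th]{Assumption}
\newtheorem{Def}[Th]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}

\title{Bounding Convergence of Lagged Markov Chains\\ with a One-Step Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain Monte Carlo (MCMC) algorithm that is stopped after finitely many
iterations returns a draw whose law generally differs from the target. The
$L$-lag coupling bound of Biswas, Jacob and Vanetti controls this error, in an
integral probability metric, by an expectation that can be simulated. Existing
proofs represent or bound the error by an infinite series, which must then be
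exchanged with an expectation. We deduce the bound from a single pathwise
inequality, which shows that the mean of a test function plus the bound itself
cannot increase over $L$ steps. The proof involves no infinite series and no
interchange of limits. It gives the theorem in full, and does not use the moment
and tail conditions of the original statement.
\end{abstract}

\section{Introduction}

Users of MCMC need to know how far the law $\pi_t$ of the $t$-th iterate is from
the target $\pi$. \citet[Theorem 2.5]{biswas2019} answer this question with two
copies of the chain, one running $L$ steps ahead of the other, coupled so that
they eventually coincide. Their bound builds on the unbiased estimators of
\citet{glynn2014} and \citet{jacob2020}. It has been refined with control
variates \citep{craiu2022}, extended to Wasserstein distances of higher order
\citep{papp2022}, and applied in phylogenetics \citep{kelly2021}; see
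\citet{papp2026} for a recent analysis of the associated estimators.

We know of two routes to the bound. The formal proof in \citet{biswas2019}
constructs an unbiased estimator as the $L_2$ limit of a telescoping series, using
conditions on moments and on the tails of the meeting time. A shorter route is
sketched in the same article and presented for the total variation and
1-Wasserstein distances by \citet[Section 3.1]{atchade2024}. It bounds the distance
to $\pi$ by an infinite series of distances between marginals, applies a coupling
inequality to each term, and exchanges the series with the expectation. This is the
simplest earlier proof known to us, and the closest to ours.

We propose to compare the bound at time $t$ with the bound at time $t+L$. The
decrease of the bound between these two times covers any change in the mean of a
test function. The sum of the mean and the bound is therefore monotone, and the
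theorem follows at once. This kind of bookkeeping is classical: it underlies the
fixed point theorem of \citet{caristi1976} and the comparison theorem for drift
conditions in \citet[Chapter 14]{meyn1993}. We borrow the idea, which we have not
seen applied to this bound, and invoke neither result.

Section \ref{sec:couplings} fixes the notation, and Section \ref{sec:main} states
and proves the theorem. Section \ref{sec:examples} examines its assumptions on two
small examples, and Section \ref{sec:comparison} compares the proof with the earlier
ones step by step. The appendix contains the calculations for the first example.

\section{$L$-lag couplings}\label{sec:couplings}

Let $K$ be a Markov kernel with invariant distribution $\pi$ on a space $\cX$,
for instance $\mathbb{R}^d$. Fix an initial law $\pi_0$ and an integer $L\geq1$, and
write $\pi_t=\pi_0K^t$. An $L$-lag coupling starts two chains
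$(X_t)_{t\geq0}$ and $(Y_t)_{t\geq0}$ from $\pi_0$. The first takes $L$ steps of $K$
alone. From then on the pair $(X_t,Y_{t-L})$ moves according to a joint kernel under
which each coordinate follows $K$. All that we retain from this construction is that
\begin{equation}\label{eq:marginals}
X_t\sim\pi_t\quad\text{and}\quad Y_t\sim\pi_t\qquad\text{for every }t\geq0.
\end{equation}
As in \citet{biswas2019}, the meeting time $\tau:=\inf\{t>L: X_t=Y_{t-L}\}$ is taken
to be finite almost surely. We write $\mu(h)$ for $\int h\,d\mu$.

\begin{Def} (Integral probability metric.)
A class $\cH$ of measurable functions from $\cX$ to $\mathbb{R}$ defines the
discrepancy
\[
d_{\cH}(\mu,\nu):=\sup_{h\in\cH}|\mu(h)-\nu(h)|
\]
between probability measures under which these functions are integrable.
\end{Def}

We fix such a class, together with a measurable function $M\geq0$ such that
\begin{equation}\label{eq:M}
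|h(x)-h(y)|\leq M(x,y)\qquad\text{for all }h\in\cH\text{ and }x,y\in\cX.
\end{equation}
The functions with $|h|\leq1/2$ give the total variation distance $d_{\mathrm{TV}}$,
with $M\equiv1$. The functions that are 1-Lipschitz for a metric $d_{\cX}$ give the
1-Wasserstein distance $d_{\mathrm{W}}$, with $M=d_{\cX}$.

\subsection{Main result}\label{sec:main}

Two assumptions are needed. The first concerns the marginal laws only.

\begin{Asm}\label{asm:convergence} (Marginal convergence.)
For each $h\in\cH$, the means $\pi_t(h)$ and $\pi(h)$ are finite, and
$\pi_t(h)\to\pi(h)$ as $t\to\infty$.
\end{Asm}

The second concerns the coupling.

\begin{Asm}\label{asm:faithful} (Faithfulness.)
Almost surely, $X_t=Y_{t-L}$ whenever $t\geq\tau$.
\end{Asm}

Both are assumed by \citet{biswas2019}, with finiteness of the means left implicit.
They also require $\sup_{t\geq L}\E[M(X_t,Y_{t-L})^{2+\eta}]<\infty$ for some
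$\eta>0$, and geometric tails for $\tau$. We impose neither condition, so the
statement below contains their Theorem 2.5.

\begin{Th}\label{th:main} (Upper bounds.)
Under Assumptions \ref{asm:convergence} and \ref{asm:faithful}, for every $L\geq1$
and $t\geq0$,
\begin{equation}\label{eq:bound}
d_{\cH}(\pi_t,\pi)\leq\E[S_t],\qquad\text{where}\quad
S_t:=\sum_{j=1}^{\lceil(\tau-L-t)/L\rceil}M(X_{t+jL},Y_{t+(j-1)L}).
\end{equation}
\end{Th}

A sum with upper limit at most zero is empty and equals zero. The value
$\E[S_t]=+\infty$ is allowed, in the proof as well as in the statement.

\begin{proof}
Let $h$ or $-h$ belong to $\cH$. For every $s\geq0$, almost surely,
\begin{equation}\label{eq:step}
h(X_{s+L})+S_{s+L}\;\leq\;h(Y_s)+S_s.
\end{equation}
Indeed, if $\tau\leq s+L$, then both sums are empty and $X_{s+L}=Y_s$ by Assumption
\ref{asm:faithful}. If $\tau>s+L$, then separating the first term of $S_s$ gives
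$S_s=M(X_{s+L},Y_s)+S_{s+L}$, and \eqref{eq:step} follows from \eqref{eq:M}.

Take expectations in \eqref{eq:step}. By \eqref{eq:marginals}, the quantity
$\pi_s(h)+\E[S_s]$ is nonincreasing along $s=t,t+L,t+2L,\ldots$ Since $S_s\geq0$,
all these $s$ satisfy
\[
\pi_s(h)\leq\pi_t(h)+\E[S_t].
\]
The left side tends to $\pi(h)$ by Assumption \ref{asm:convergence}. Thus
$\pi(h)-\pi_t(h)\leq\E[S_t]$ whenever $h$ or $-h$ is in $\cH$, which is
\eqref{eq:bound}.
\end{proof}

The two choices of $\cH$ and $M$ above yield the usual bounds,
\begin{align*}
d_{\mathrm{TV}}(\pi_t,\pi)&\leq
\E\Big[\max\Big(0,\Big\lceil\frac{\tau-L-t}{L}\Big\rceil\Big)\Big],\\
d_{\mathrm{W}}(\pi_t,\pi)&\leq
\E\Big[\sum_{j=1}^{\lceil(\tau-L-t)/L\rceil}d_{\cX}(X_{t+jL},Y_{t+(j-1)L})\Big].
\end{align*}

\subsection{Stylized examples}\label{sec:examples}

\subsubsection{A halving chain}\label{sec:halving}

Let $\cX=\{0\}\cup\{2^{-k}:k\geq0\}$ with the usual distance. From $2^{-k}$ the chain
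jumps to the absorbing state $0$ with probability $p_k$, and otherwise moves to
$2^{-k-1}$. Take $\pi_0=\delta_1$ and $\pi=\delta_0$. At each joint step one uniform
variable $U$ is drawn, and a chain located at $2^{-k}$ is absorbed if $U<p_k$. We
consider $d_{\mathrm{W}}$; the following claims are verified in the appendix.

If $p_k=p\in(0,1)$ for all $k$, then \eqref{eq:step} is an equality for $h(x)=-x$,
and $\E[S_t]=d_{\mathrm{W}}(\pi_t,\pi)$ for every $t$ and $L$. The theorem is thus
exact in this case.

If $p_k=1/(k+2)$, then $\E[\tau]=\infty$, so the tail condition of
\citet{biswas2019} fails. Theorem \ref{th:main} still applies, and gives
$d_{\mathrm{W}}(\pi_t,\pi)\leq\E[S_t]\leq2^{1-t}$.

\subsubsection{A periodic chain}

Assumption \ref{asm:convergence}, on the other hand, cannot simply be dropped. Let
the chain alternate between $0$ and $1$, starting at $0$, so that $\pi$ is uniform on
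$\{0,1\}$. With $L=2$ the coupling is faithful and $\tau=3$. Hence $S_t=0$ for all
$t\geq1$, although $d_{\mathrm{TV}}(\pi_t,\pi)=1/2$.

\subsection{Comparison with earlier proofs}\label{sec:comparison}

The formal proof of \citet{biswas2019} first shows that $h(X_t)$ plus a randomly
stopped sum of differences is unbiased for $\pi(h)$. This takes the Cauchy--Schwarz
and H\"older inequalities, the moment and tail conditions, and a passage to the limit
in $L_2$. It also shows that the estimator has finite variance, which matters for
estimation but not for the bound. The derivation of \citet{craiu2022} starts from the
same unbiasedness property. None of this enters the proof above.

The shorter route of \citet{biswas2019} and \citet{atchade2024}, written out for a
general class $\cH$, reads as follows, with $M_j:=M(X_{t+jL},Y_{t+(j-1)L})$:
\begin{align*}
d_{\cH}(\pi_t,\pi)
&\overset{(a)}{\leq}\liminf_{n\to\infty}d_{\cH}(\pi_t,\pi_{t+nL})
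\overset{(b)}{\leq}\sum_{j=1}^\infty d_{\cH}(\pi_{t+jL},\pi_{t+(j-1)L})\\
&\overset{(c)}{\leq}\sum_{j=1}^\infty\E\big[M_j\mathbf{1}(t+jL<\tau)\big]
\overset{(d)}{=}\E\Big[\sum_{j=1}^\infty M_j\mathbf{1}(t+jL<\tau)\Big]
\overset{(e)}{=}\E[S_t].
\end{align*}
Step (a) moves a limit past the supremum over $\cH$. Some such step is required,
because convergence is assumed for each $h$ separately and not in $d_{\cH}$. Step (b)
iterates the triangle inequality for $d_{\cH}$. Step (c) is the coupling inequality,
in which the indicators must be kept, since otherwise the series diverges for
$M\equiv1$. Step (d) is Tonelli's theorem, and step (e) counts the surviving indices.

In our proof, (c) and (e) shrink to the pathwise inequality \eqref{eq:step}, which
concerns one term. Step (b) becomes the fact that a nonincreasing sequence stays below
its first term. The two interchanges (a) and (d) disappear, since the only limit taken
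is the one granted by Assumption \ref{asm:convergence}. Expectation is used only
through its additivity and monotonicity, and $d_{\cH}$ only through its definition.

The gain over this second route is smaller than the gain over the first, as steps
(a)--(e) are all standard. Written as above, that route also does without the moment
and tail conditions, so we do not claim their removal as special to our method. Nor is
the underlying cancellation new. Summing the expectations of \eqref{eq:step} recovers
the telescoping of \citet{glynn2014}, of which a finite version with lag $L$ appears
in \citet{vanetti2020}. Our contribution is to use the bound itself as the decreasing
quantity, so that the series never has to be formed.

\section{Discussion}

The proof has a simple picture. When $\E[S_t]$ is finite, the expectation of
\eqref{eq:step} for $h$ and for $-h$ says that the closed intervals
\[
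\big[\,\pi_s(h)-\E[S_s],\ \pi_s(h)+\E[S_s]\,\big],\qquad s=t,t+L,t+2L,\ldots,
\]
are nested. The first interval contains all the centres, and so contains their limit
$\pi(h)$.

The Markov property serves only to provide \eqref{eq:marginals}, and we never used
that $\tau$ is a first meeting time. The same proof therefore covers any two processes
with equal marginals that satisfy Assumption \ref{asm:convergence}, and any finite
random time $\tau\geq L$ that satisfies Assumption \ref{asm:faithful}. In particular it
allows $\tau=L$, as happens in the application to sequential Monte Carlo samplers in
\citet[Section 4]{biswas2019}. Moment and tail conditions remain useful in practice,
because they control the variance of $S_t$ and the cost of simulating it.

\begin{thebibliography}{11}

\bibitem[Atchad\'e and Jacob(2024)]{atchade2024}
Y.~F. Atchad\'e and P.~E. Jacob.
\newblock Unbiased Markov chain Monte Carlo: what, why, and how.
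\newblock arXiv:2406.06851, 2024.

\bibitem[Biswas et~al.(2019)Biswas, Jacob, and Vanetti]{biswas2019}
N.~Biswas, P.~E. Jacob, and P.~Vanetti.
\newblock Estimating convergence of Markov chains with $L$-lag couplings.
\newblock In \emph{Advances in Neural Information Processing Systems 32}, 2019.
arXiv:1905.09971.

\bibitem[Caristi(1976)]{caristi1976}
J.~Caristi.
\newblock Fixed point theorems for mappings satisfying inwardness conditions.
\newblock \emph{Transactions of the American Mathematical Society}, 215:241--251, 1976.

\bibitem[Craiu and Meng(2022)]{craiu2022}
R.~V. Craiu and X.-L. Meng.
\newblock Double happiness: enhancing the coupled gains of $L$-lag coupling via
control variates.
\newblock \emph{Statistica Sinica}, 32, 2022. arXiv:2008.12662.

\bibitem[Glynn and Rhee(2014)]{glynn2014}
P.~W. Glynn and C.-H. Rhee.
\newblock Exact estimation for Markov chain equilibrium expectations.
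\newblock \emph{Journal of Applied Probability}, 51(A):377--389, 2014.

\bibitem[Jacob et~al.(2020)Jacob, O'Leary, and Atchad\'e]{jacob2020}
P.~E. Jacob, J.~O'Leary, and Y.~F. Atchad\'e.
\newblock Unbiased Markov chain Monte Carlo methods with couplings.
\newblock \emph{Journal of the Royal Statistical Society: Series B}, 82(3):543--600,
2020.

\bibitem[Kelly et~al.(2021)Kelly, Ryder, and Clart\'e]{kelly2021}
L.~J. Kelly, R.~J. Ryder, and G.~Clart\'e.
\newblock Lagged couplings diagnose Markov chain Monte Carlo phylogenetic inference.
\newblock arXiv:2108.13328, 2021.

\bibitem[Meyn and Tweedie(1993)]{meyn1993}
S.~P. Meyn and R.~L. Tweedie.
\newblock \emph{Markov Chains and Stochastic Stability}.
\newblock Springer, 1993.

\bibitem[Papp and Power(2026)]{papp2026}
T.~P. Papp and S.~Power.
\newblock Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte
Carlo estimator under contractivity.
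\newblock arXiv:2612.07272, 2026.

\bibitem[Papp and Sherlock(2022)]{papp2022}
T.~P. Papp and C.~Sherlock.
\newblock Centered plug-in estimation of Wasserstein distances.
\newblock arXiv:2203.11627, 2022.

\bibitem[Vanetti and Doucet(2020)]{vanetti2020}
P.~Vanetti and A.~Doucet.
\newblock Contribution to the discussion of ``Unbiased Markov chain Monte Carlo
methods with couplings''.
\newblock \emph{Journal of the Royal Statistical Society: Series B}, 82(3), 2020.

\end{thebibliography}

\appendix

\section{Proofs for the halving chain}

This appendix concerns Section \ref{sec:halving} only, and plays no part in the proof
of Theorem \ref{th:main}.

Both $X_s$ and $Y_s$ take values in $\{0,2^{-s}\}$. Hence Assumption
\ref{asm:convergence} holds for 1-Lipschitz functions, and
$d_{\mathrm{W}}(\pi_s,\pi)=\E[X_s]\leq2^{-s}$. The equality $X_{s+L}=Y_s$ holds exactly
when both chains have been absorbed, which gives Assumption \ref{asm:faithful}. For both
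choices of $(p_k)$, the survival probability $\prod_{k<s}(1-p_k)$ tends to zero, so
$\tau$ is finite almost surely. Finally, $|X_{s+L}-Y_s|\leq2^{-s}$ for every $s$, and
therefore
\[
S_s\leq\sum_{j\geq1}2^{-s-(j-1)L}\leq2^{1-s}.
\]

Suppose that $p_k=p$. Because $U$ is shared, $Y_s=0$ implies $X_{s+L}=0$, so
$X_{s+L}\leq Y_s$ for every $s$. It follows that $S_s-S_{s+L}=Y_s-X_{s+L}$, which is
equality in \eqref{eq:step} for $h(x)=-x$. Thus $\E[S_s]-\E[X_s]$ is constant along
$s=t,t+L,\ldots$ It also tends to zero, and so
$\E[S_t]=\E[X_t]=d_{\mathrm{W}}(\pi_t,\pi)$.

Suppose that $p_k=1/(k+2)$. Then
\[
\Prob(\tau>s+L)\geq\Prob(Y_s\neq0)=\prod_{k=0}^{s-1}\frac{k+1}{k+2}=\frac{1}{s+1},
\]
and summing over $s$ gives $\E[\tau]=\infty$.

\end{document}
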